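# Residual Correction Accelerates Momentum Exactly in 2-Uniformly Convex Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

The ADMM-Inspired Momentum (AIM) framework treats update geometry and acceleration as separate design choices, and it suggests accelerated variants of Muon and Lion. We ask for which geometries its residual correction actually accelerates. For every norm on $\mathbb R^d$, optimally tuned constant-parameter AIM with one fixed-point step has worst-case time constant $\Theta(\sqrt{s\kappa})$ as the condition number $\kappa$ grows. Here $s$ is the smoothness constant of the squared dual norm, and the implied constants are absolute. The rate $\sqrt\kappa$ is therefore attainable if and only if the norm is 2-uniformly convex. For the infinity and spectral norms, two-dimensional cycles give time constant $\Theta(\kappa)$ under the Nesterov coupling of the penalties, and $\Omega(\kappa^{3/5})$ under every constant tuning. We also obtain two sharp thresholds for exactly solved subproblems. AIM converges in every norm if and only if $\rho_2\le\rho_1$. Under the Nesterov coupling, it converges in $\ell_p$ or Schatten-$p$ geometry for all momentum coefficients if and only if $3/2\le p\le2$.

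## 1 Introduction

Many optimizers combine an average of past gradients with a steepest-descent direction in a chosen norm. Ren et al. [1] derive both ingredients from one variable splitting. In their AIM framework, a residual penalty selects the geometry, and one fixed-point step on the parameter subproblem adds a correction. For the Euclidean penalty this is Nesterov's method. They list the same construction for the spectral and infinity norms as open directions, and a later paper pursues the spectral correction for stochastic training [2]. The convergence theory in [1] concerns a diagonally preconditioned instance and does not address acceleration in a general norm.

Non-Euclidean acceleration is usually obtained from a strongly convex prox function [3]. The method closest in form to AIM is dual accelerated mirror descent [4], extended in [5], which uses horizon-dependent coefficients. Hamiltonian descent [6] uses constant coefficients and a general kinetic energy, but has no residual correction. These works give sufficient conditions on the geometry. Oracle lower bounds [7] give obstructions when the dimension is at least the number of iterations. They cannot rule out the rate $\sqrt\kappa$ in a fixed dimension, where Euclidean Nesterov momentum attains it by equivalence of norms.

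A second line of work uses cycles. Goujaud, Taylor and Dieuleveut [8] show that every tuning of the heavy-ball method is either slow on a quadratic or cycles on a smooth strongly convex function. Fotopoulos et al. [9] extend this to dimension one. We borrow this two-case strategy. Their cycles concern the uncorrected Euclidean method, which the residual correction repairs. Cycles that survive the correction must come from the geometry.

In this paper we construct such cycles and match them with a Lyapunov analysis. The results are as follows.

- We determine, for every norm and up to absolute constants, the coefficient of $\sqrt\kappa$ in the best time constant of one-step AIM. It is finite exactly when the residual penalty is strongly convex.
- We show that the Lion and Muon geometries lose a power of $\kappa$, already with two active coordinates. Under the Nesterov coupling they gain at most a constant factor over steepest descent.
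- We find the exact parameter region in which AIM with exact subproblems converges in all norms, and the exact momentum-independent threshold for $\ell_p$ and Schatten-$p$ norms.

## 2 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, $d\ge2$, with dual norm $\|\cdot\|_*$. Let $K(m)=\frac12\|m\|_*^2$. Then $u\in\partial K(m)$ if and only if $\langle m,u\rangle=\|m\|_*^2=\|u\|^2$. Fix a selection $J(m)\in\partial K(m)$ with $J(tm)=tJ(m)$ for real $t$.

For the infinity norm we take $J(m)=\|m\|_1\operatorname{sign}(m)$, with $\operatorname{sign}(0)=0$. For the spectral norm we take $J(M)=\|M\|_{\rm nuc}UV^\top$, where $M=U\Sigma V^\top$ is the reduced singular value decomposition. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1 (Smoothness and strong convexity).** The objective $\mathcal L$ belongs to the class $\mathcal F_{\mu,L}$ of differentiable functions with
$$\tfrac\mu2\|x-y\|^2\le\mathcal L(x)-\mathcal L(y)-\langle\nabla\mathcal L(y),x-y\rangle\le\tfrac L2\|x-y\|^2,$$
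where $\mu>0$. Its minimizer is $\theta_*$, its minimum is $\mathcal L_*$, and $\kappa=L/\mu$.

Consider Algorithm 1 of [1] with penalty $\psi=\|\cdot\|^2$, penalty parameters $\rho_1,\rho_2>0$ and momentum coefficient $\beta\in[0,1)$. Put $\eta=1/\rho_1$, $\ell=1/\rho_2$, $\alpha=1-\beta$ and $g_k=\nabla\mathcal L(\theta_k)$. The auxiliary subproblem gives $y_{k+1}=\theta_k-\eta J(m_k)$. The parameter subproblem minimizes
$$\mathcal L(\theta)-\langle m_k,\theta\rangle+\tfrac1{2\ell}\|y_{k+1}-\theta\|^2.$$
Its optimality condition defines *exact AIM*:
$$\theta_{k+1}\in\theta_k-\eta J(m_k)-\ell\,\partial K(g_{k+1}-m_k),\qquad m_{k+1}=\beta m_k+\alpha g_{k+1}.\tag{1}$$
One fixed-point iteration started at $\theta_k$ defines *one-step AIM*:
$$\theta_{k+1}=\theta_k-\eta J(m_k)-\ell J(g_k-m_k),\qquad m_{k+1}=\beta m_k+\alpha g_{k+1}.\tag{2}$$

We call $\ell=\alpha\eta$ the *Nesterov coupling*, since it is the choice that recovers Nesterov's method in [1]. In (2) we allow any $\ell\ge0$, which covers direct assignment and decoupled corrections. The initial state $(\theta_0,m_0)$ is arbitrary.

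Let $\varrho$ be the supremum of $\limsup_k(\|\theta_k-\theta_*\|+\|m_k\|_*)^{1/k}$ over $\mathcal F_{\mu,L}$ and all initial states of (2). The *time constant* is $N=1/(1-\varrho)$, with $N=\infty$ if $\varrho\ge1$. Its infimum over $(\eta,\ell,\beta)$ is $N^\star(\kappa)$.

The geometry enters through
$$s=\sup_{a,\ b\ne0}\frac{K(a+b)+K(a-b)-2K(a)}{\|b\|_*^2}\in[1,\infty].\tag{3}$$
By duality, $s<\infty$ if and only if $\psi$ is strongly convex, that is, the norm is 2-uniformly convex. The inequality of Ball, Carlen and Lieb [10] states that $s\le q-1$ when the dual norm is $\ell_q$ or Schatten-$q$ with $2\le q<\infty$.

## 3 Acceleration under One Fixed-Point Step

### 3.1 Acceleration from a Strongly Convex Penalty

The correction in (2) is a steepest-descent step for $\mathcal L-\langle m_k,\cdot\rangle$. This suggests measuring progress by the Fenchel–Young gap
$$F(\theta,m)=\mathcal L(\theta)-\langle m,\theta\rangle-\min_x\{\mathcal L(x)-\langle m,x\rangle\}.$$
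Write $F_k=F(\theta_k,m_k)$, $P_k=\frac\eta\alpha K(m_k)$ and $r_k=g_k-m_k$, and define
$$V_k=\mathcal L(\theta_k)-\mathcal L_*+\frac{F_k}\beta+2P_k-\frac{s\alpha\eta}{\beta^2}\|r_k\|_*^2.$$
The kinetic term $P_k$ follows [6]. The contraction of a Fenchel gap under averaging, used below, is familiar from conditional gradient methods; see, for example, [11].

**Lemma 1 (Lyapunov contraction).** Suppose Assumption 1 holds, $\beta>0$, $0<\ell\le1/(4L)$, and
$$\frac{s\alpha\eta}{\beta^2\ell}+\frac{\ell}{2\eta}+L\ell\le2.\tag{4}$$
Then one-step AIM satisfies $V_k\ge\mathcal L(\theta_k)-\mathcal L_*+2P_k$ and
$$V_{k+1}\le\bigl(1-\min\{\alpha/4,\eta\mu/8\}\bigr)V_k.$$

**Theorem 1 (Accelerated rate).** Suppose Assumption 1 holds and $\kappa\ge s$. Take
$$\ell=\frac1{4L},\qquad\alpha=\frac1{4\sqrt{s\kappa}},\qquad\eta=\frac{\sqrt{\kappa/s}}{2L},\qquad m_0=0.$$
Then one-step AIM satisfies
$$\mathcal L(\theta_k)-\mathcal L_*\le3\Bigl(1-\frac1{16\sqrt{s\kappa}}\Bigr)^k\bigl(\mathcal L(\theta_0)-\mathcal L_*\bigr).$$
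If $s<2$, the Nesterov coupling can be tuned to give $N\le32\sqrt{\kappa/(2-s)}$ for all large $\kappa$.

The complexity $O(\sqrt{s\kappa}\log(1/\varepsilon))$ is also available by restarting the method of [3]. Theorem 1 obtains it with constant parameters and one momentum buffer. The proofs are in Appendix A.1.

### 3.2 Cycles from the Curvature of the Dual Norm

Set $\theta=\eta X$, $\mathcal L(\theta)=\frac\eta\alpha f(\theta/\eta)$ and $\Lambda=\alpha\eta L$. Then $\mathcal L\in\mathcal F_{\mu,L}$ if and only if $f\in\mathcal F_{\Lambda/\kappa,\Lambda}$. With $\Delta m_k=m_k-m_{k-1}$, consider
$$m_k=\beta m_{k-1}+\nabla f(X_k),\qquad X_{k+1}=X_k-U_k,\qquad U_k=J(m_k)+\gamma J(\Delta m_{k+\iota}).\tag{5}$$
Its solutions give trajectories of one-step AIM when $\iota=0$ and $\gamma=\beta\ell/(\alpha\eta)$. They give trajectories of exact AIM when $\iota=1$ and $\gamma=\ell/(\alpha\eta)$. A *cycle* is a nonconstant periodic solution.

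For $\beta$ near one, (5) describes a particle with kinetic energy $K$. A one-step collision with a stiff wall acts as a gradient step on $K$ along the normal of the wall. If $K$ is strongly curved in that direction, the particle gains energy. A second, very soft wall can then turn the particle back while dissipating almost nothing.

The relevant curvature is the following. Let $\sigma$ be the supremum of all $\sigma'$ for which there are pairs $(a,b)$, with $b\ne0$ arbitrarily small, such that
$$\|b+a\|_*=\|b-a\|_*=1,\qquad\langle b,u\rangle>\sigma'\|b\|_*^2\quad\text{for all }u\in\partial K(b+a)\cup\partial K(b-a).\tag{6}$$

**Lemma 2 (Curvature constants).** Every norm satisfies $(s-1)/8\le\sigma\le s$. For $\ell_p$ norms, and for Schatten-$p$ norms on matrices with both dimensions at least two, $\sigma=s=1/(p-1)$ if $1<p\le2$, and $\sigma=s=\infty$ otherwise.

**Lemma 3 (Two-wall cycle).** Fix $\gamma_0\ge0$, and suppose that either

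1. $\iota=0$ and $\Lambda_0\sigma>2$ for a given $\Lambda_0>0$, or
2. $\iota=1$ and $\sigma>2\gamma_0$.

Then there are $\mu_1,\Lambda_1>0$ such that, for all $(\beta,\gamma)$ sufficiently close to $(1,\gamma_0)$, recursion (5) has a cycle on some $f\in\mathcal F_{\mu_1,\Lambda_1}$. In the first case one can take $\Lambda_1<\Lambda_0$.

The first condition does not involve $\gamma_0$, so no fixed strength of the correction removes the cycle. Fast convergence on quadratics forces $\Lambda$ to be bounded below. Together these facts give the main result.

**Theorem 2 (Characterization of accelerating geometries).** For every norm on $\mathbb R^d$,
$$\frac{\sqrt s}7\le\liminf_{\kappa\to\infty}\frac{N^\star(\kappa)}{\sqrt\kappa}\le\limsup_{\kappa\to\infty}\frac{N^\star(\kappa)}{\sqrt\kappa}\le32\sqrt s.$$
In particular, $N^\star(\kappa)=O(\sqrt\kappa)$ if and only if the norm is 2-uniformly convex.

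The proofs are in Appendices A.2–A.4.

### 3.3 The Infinity and Spectral Norms

For these norms $s=\infty$. A collision spread over several steps shows that the loss is polynomial in $\kappa$.

**Theorem 3 (Lion and Muon geometries).** There is an absolute constant $c>0$ with the following property. Consider the infinity norm, or the spectral norm on matrices with both dimensions at least two. For all sufficiently large $\kappa$ and all $(\eta,\ell,\beta)$, one-step AIM satisfies
$$N\ge c\max\Bigl\{\sqrt{(1+\gamma)\kappa},\ \frac{\kappa}{(1+\gamma)^2}\Bigr\}\ge c\,\kappa^{3/5},\qquad\gamma=\frac{\beta\ell}{\alpha\eta}.$$
Under the Nesterov coupling, the best time constant is $\Theta(\kappa)$.

In the plane, the infinity norm is within a factor $\sqrt2$ of the Euclidean norm. Exchanging one penalty for the other nevertheless changes the Nesterov-coupled time constant from order $\sqrt\kappa$ to order $\kappa$. The proof is in Appendix A.5.

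## 4 Convergence with Exact Subproblems

### 4.1 Two Sharp Thresholds

The cycles are not caused by the fixed-point approximation. We say that exact AIM *converges* in a given norm if $\theta_k\to\theta_*$ for every smooth strongly convex objective and every initial state.

**Theorem 4 (Convergence in every norm).** Fix $\beta\in[0,1)$. Exact AIM converges in every finite-dimensional norm if and only if $\rho_2\le\rho_1$. If $\rho_2>\rho_1$, it has a cycle for the infinity norm on $\mathbb R^d$ and for the spectral norm on $\mathbb R^{d\times d}$, for some $d\le\lceil2/\alpha\rceil$.

The Nesterov coupling has $\rho_2=\rho_1/(1-\beta)$, so it lies outside this region whenever $\beta>0$. Convergence then depends on the geometry.

**Theorem 5 (Threshold for the multiplier step).** Fix $\lambda=(1-\beta)\rho_2/\rho_1$. If $\lambda s\le2$, exact AIM converges for every $\beta$. If $\lambda\sigma>2$, it has a cycle for every $\beta$ sufficiently close to one.

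Hence, for the $\ell_p$ and Schatten-$p$ norms of Lemma 2, it converges for all $\beta$ if and only if
$$1<p\le2\quad\text{and}\quad\lambda\le2(p-1).$$
For the Nesterov coupling, $\lambda=1$, this condition is $3/2\le p\le2$.

For Euclidean penalties, Nilsson, Åkerman and Giselsson [12] found the sharp region for Douglas–Rachford splitting with two step sizes and derived the corresponding two-penalty ADMM. Theorem 5 shows how the Euclidean constant $2$ changes with the norm for the AIM splitting. Both theorems are proved in Appendix A.6.

### 4.2 The Design Space Revisited

Table 1 collects the results for a fixed dimension and $\kappa\to\infty$.

**Table 1.** Rates and convergence within the AIM design space.

| Residual geometry | One step, best tuning | Exact, Nesterov coupling |
|---|---|---|
| $\ell_p$ or Schatten-$p$, $\frac32\le p\le2$ | $\Theta(\sqrt\kappa)$ | Converges for all $\beta$ |
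| $\ell_p$ or Schatten-$p$, $1<p<\frac32$ | $\Theta(\sqrt{\kappa/(p-1)})$ | Cycles for $\beta$ near 1 |
| $\ell_p$ or Schatten-$p$, $p=1$ or $2<p<\infty$ | $N^\star/\sqrt\kappa\to\infty$ | Cycles for $\beta$ near 1 |
| Infinity or spectral norm | $\Omega(\kappa^{3/5})$ | Cycles for $\beta$ near 1 |

## 5 Conclusion

Within AIM, the geometry determines whether the residual correction reaches the accelerated rate. Strong convexity of the penalty is necessary and sufficient, and its modulus fixes the time constant up to absolute factors.

The results concern deterministic gradients, constant parameters, and the unnormalized steps prescribed by a squared-norm penalty. The lower bounds allow arbitrary initial momentum, as in [8]. They do not address practical gains in stochastic training. We have not shown that the exponent $3/5$ is attained, so the optimal decoupled rate for the infinity norm remains between $\kappa^{3/5}$ and $\kappa$.

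## A Technical Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

**Basic estimates.** These hold for both (1) and (2). Put
$$w_k=g_{k+1}-m_k,\qquad d_k=\theta_{k+1}-\theta_k,\qquad D_k=F(\theta_{k+1},m_k)-F_k.$$
Then $r_{k+1}=\beta w_k$ and $D_k=\mathcal L(\theta_{k+1})-\mathcal L(\theta_k)-\langle m_k,d_k\rangle$.

A steepest-descent step with step size $1/L$ on $\mathcal L-\langle m,\cdot\rangle$ shows that
$$F(\theta,m)\ge\tfrac1{2L}\|\nabla\mathcal L(\theta)-m\|_*^2.\tag{7}$$
Taking $(\theta,m)=(\theta_k,g_{k+1})$ gives
$$D_k\le\langle w_k,d_k\rangle-\tfrac1{2L}\|g_{k+1}-g_k\|_*^2.\tag{8}$$
The function $F(\theta_{k+1},\cdot)$ is convex and vanishes at $g_{k+1}$, so
$$F_{k+1}\le\beta(F_k+D_k)\le F_k+D_k.\tag{9}$$

If $s<\infty$, then by (3) the function $t\mapsto K(m+tw)-\frac s2t^2\|w\|_*^2$ is concave. Since $K$ is convex, it is differentiable along this line. Therefore
$$P_{k+1}-P_k\le\eta\langle w_k,J(m_k)\rangle+\tfrac{s\alpha\eta}2\|w_k\|_*^2.\tag{10}$$

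**Proof of Lemma 1.** Since $g_{k+1}-g_k=w_k-r_k$, Young's inequality gives
$$-\ell\langle w_k,J(r_k)\rangle-\tfrac1{2L}\|w_k-r_k\|_*^2\le-\bigl(\ell-\tfrac{L\ell^2}2\bigr)\|r_k\|_*^2.$$
Substitute (2) into (8) and add (10):
$$D_k+P_{k+1}-P_k\le\tfrac{s\alpha\eta}{2\beta^2}\|r_{k+1}\|_*^2-\bigl(\ell-\tfrac{L\ell^2}2\bigr)\|r_k\|_*^2.$$
Twice this inequality, together with (9), yields
$$V_{k+1}-V_k\le\langle m_k,d_k\rangle-\frac{\alpha F_k}\beta-\Bigl(2\ell-L\ell^2-\frac{s\alpha\eta}{\beta^2}\Bigr)\|r_k\|_*^2.$$
Moreover,
$$\langle m_k,d_k\rangle\le-\eta\|m_k\|_*^2+\ell\|m_k\|_*\|r_k\|_*\le-\alpha P_k+\tfrac{\ell^2}{2\eta}\|r_k\|_*^2.$$
By (4), it follows that $V_{k+1}\le V_k-\alpha(F_k/\beta+P_k)$.

Condition (4) also gives $s\alpha\eta/\beta^2\le2\ell\le1/(2L)$, so (7) gives the lower bound on $V_k$. For an upper bound, strong convexity gives
$$\mathcal L(\theta_k)-\mathcal L_*\le F_k+\langle m_k,\theta_k-\theta_*\rangle\le F_k+\frac{\|m_k\|_*^2}\mu+\frac{\mathcal L(\theta_k)-\mathcal L_*}2.$$
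Hence
$$V_k\le\frac{3F_k}\beta+\Bigl(2+\frac{4\alpha}{\eta\mu}\Bigr)P_k\le\max\Bigl\{4,\frac{8\alpha}{\eta\mu}\Bigr\}\Bigl(\frac{F_k}\beta+P_k\Bigr),$$
which proves the contraction. ∎

**Proof of Theorem 1.** The stated parameters have $\beta\ge3/4$, and the three terms in (4) are at most $8/9$, $1/4$ and $1/4$. Also $\alpha/4=\eta\mu/8=1/(16\sqrt{s\kappa})$. If $m_0=0$, then $F_0=\mathcal L(\theta_0)-\mathcal L_*$ and $V_0\le3F_0$. This proves the first claim.

For any initial state, $V_k$ dominates a positive multiple of $\|\theta_k-\theta_*\|^2+\|m_k\|_*^2$. A contraction factor $1-x$ therefore gives $N\le2/x$. In particular, $N^\star(\kappa)\le32\sqrt{s\kappa}$.

If $s<2$, take $\ell=(2-s)/(4L)$, $\alpha=\sqrt{\ell\mu}$ and $\eta=\ell/\alpha$. The left side of (4) tends to $s+(2-s)/4<2$ as $\kappa\to\infty$. The contraction factor is $1-\alpha/8$, which gives the second claim. ∎

### A.2 Proof of Lemma 2

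**General norms.** If $s<\infty$, (6) holds, and $u\in\partial K(a+b)$, the argument for (10) gives
$$0=K(a-b)-K(a+b)\le-2\langle b,u\rangle+2s\|b\|_*^2.$$
Thus $\sigma\le s$. Convexity similarly gives $\langle b,u\rangle\ge0$ whenever $\|a+b\|_*=\|a-b\|_*$, so $\sigma\ge0$.

Now let $1<S<s$, and choose $a,b$ whose quotient in (3) exceeds $S$. They are linearly independent, since dependent pairs have quotient one. A second difference with step $b$ is a positive combination of second differences with step $b/n$. Apply this to $K(a+tb)-\frac S2t^2\|b\|_*^2$ and rescale. We may then assume that $\|a\|_*=1$ and that $b$ is arbitrarily small.

Put $n_\pm=\|a\pm b\|_*$ and $m_\pm=(a\pm b)/n_\pm$. Since $|n_\pm-1|\le\|b\|_*$,
$$n_++n_--2>(S-1)\|b\|_*^2,\qquad0<\|m_+-m_-\|_*\le4\|b\|_*.$$
For $u\in\partial K(m_\pm)$, we have $2\ge\langle2a,u\rangle=n_\pm+n_\mp\langle m_\mp,u\rangle$. Therefore
$$\langle m_\pm-m_\mp,u\rangle>(S-1)\|b\|_*^2/n_\mp.$$
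So the pair $\frac12(m_++m_-),\frac12(m_+-m_-)$ satisfies (6) with $\sigma'=(S-1)/(8+8\|b\|_*)$. Letting $b\to0$ and $S\to s$ gives $\sigma\ge(s-1)/8$.

**The $p$-norms.** The dual space contains $\ell_q^2$ isometrically, where $1/p+1/q=1$. In this subspace choose unit vectors $a_0,b_0$ proportional to $(1,1),(1,-1)$ if $q\ge2$, and equal to $(1,0),(0,1)$ if $q<2$.

The function $\phi(t)=K(a_0+tb_0)$ is even and is differentiable for small $t>0$. For the normalized pair proportional to $(a_0,tb_0)$, the quotient $\langle b,u\rangle/\|b\|_*^2$ in (6) equals $\phi'(t)/t$. As $t\downarrow0$, this tends to $q-1$ for $2\le q<\infty$, and to infinity for $q<2$ or $q=\infty$. The inequality $\sigma\le s$ and the bound from [10] complete the proof. ∎

### A.3 Proof of Lemma 3

Call a sequence *antiperiodic* if it changes sign under a shift by $T$. Given antiperiodic forces $G_k$ and $\beta\in[0,1]$, define their *response* by
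$$m_k=\frac1{1+\beta^T}\sum_{j=0}^{T-1}\beta^jG_{k-j},\qquad X_k=\frac12\sum_{j=0}^{T-1}U_{k+j},\tag{11}$$
with $U_k$ as in (5). These are the unique antiperiodic solutions of $m_k=\beta m_{k-1}+G_k$ and $X_{k+1}=X_k-U_k$. They solve (5) whenever $\nabla f(X_k)=G_k$ for all $k$.

We first work at $(\beta,\gamma)=(1,\gamma_0)$. Choose $\sigma'<\sigma$ with $\sigma'>2/\Lambda_0$ in case 1 and $\sigma'>2\gamma_0$ in case 2. Fix a pair satisfying (6) for which $(1+\gamma_0)\|b\|_*$ is below a sufficiently small absolute constant.

A convex function is differentiable almost everywhere. We can therefore choose $(a_n,b_n)\to(a,b)$ so that $K$ is differentiable at $a_n$ and at $b_n+ta_n$ for every rational $t$. The selection $J$ is continuous at these points and their multiples. Below, $o(1)$ refers to $n\to\infty$.

**Step 1: the period.** If $0.9\le|t|\le1.1$ and $u\in\partial K(b_n+ta_n)$, the identity $t\langle a_n,u\rangle=\|b_n+ta_n\|_*^2-\langle b_n,u\rangle$ gives
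$$\langle a_n,u\rangle=t+O(\|b\|_*)+o(1).\tag{12}$$
Put $m_k=b_n+(1-k/n)a_n$ and
$$S(j)=\sum_{k=0}^{j-1}\langle a_n,J(m_k)\rangle-\gamma_0\frac{j-1}n\|a_n\|_*^2.$$
The summands are subgradients of the convex function $t\mapsto K(b_n+ta_n)$. Comparing monotone Riemann sums with their integrals gives, uniformly for $j\le3n$,
$$S(j)/n=K(b+a)-K\bigl(b+(1-j/n)a\bigr)+o(1).$$
By (6) and (12), the limit changes sign strictly at $j/n=2$. Near that point the increments of $S$ have magnitude at most $1.2$. Hence some $T=(2+o(1))n$ has $|S(T)|\le0.6$.

Extend $m_0,\dots,m_{T-1}$ antiperiodically. The forces are
$$G_0=v:=m_0+m_{T-1}=2b+o(1),\qquad G_k=-a_n/n\quad(0<k<T).$$
Let $X_k$ be their response.

**Step 2: the soft wall.** Put $h_k=-\langle a_n,X_k\rangle$, so that $h_{k+1}-h_k=\langle a_n,U_k\rangle$. By (11),
$$h_0=-\tfrac12\bigl(S(T)\pm\gamma_0\langle a_n,J(v)\rangle\bigr),$$
where the sign depends on $\iota$. Thus $|h_0|=|h_T|<1/3$.

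By (12), the first increment exceeds $0.9$ and the last is below $-0.9$. So $h_1,h_{T-1}>1/2$. The intermediate increments equal $\langle a_n,J(m_k)\rangle-\gamma_0\|a_n\|_*^2/n$ and are nonincreasing. Hence
$$h_k>1/2\qquad(0<k<T).$$

**Step 3: the stiff wall.** We claim that $\langle b,u\rangle>0$ for all $|t|\le1$ and $u\in\partial K(b+ta)$. At $t=\pm1$ this is (6). Condition (6) also forces $a,b$ to be linearly independent.

For $0\le t<1$, let $\hat u=u/\|u\|$ and $u_1\in\partial K(b+a)$. Then
$$\langle b+ta,\hat u-u_1\rangle\ge0,\qquad\langle b+a,u_1-\hat u\rangle\ge0.$$
Adding $t$ times the second inequality to the first gives $\langle b,\hat u\rangle\ge\langle b,u_1\rangle>0$. Negative $t$ is symmetric.

The graph of $\partial K$ is closed and locally bounded. So there is $c_0>0$ such that, for large $n$,
$$\langle v,J(m_k)\rangle\ge c_0\quad(0\le k<T),\qquad\langle v,J(m_k)\rangle\ge\tfrac{\sigma'}2\|v\|_*^2+c_0\quad(k=0,T-1).$$
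The correction contributes $O(1/n)$ to $\langle v,U_k\rangle$, with one exception. For $\iota=0$ it contributes $+\gamma_0\|v\|_*^2$ at $k=0$. For $\iota=1$ it contributes $-\gamma_0\|v\|_*^2$ at $k=T-1$, and in that case $\gamma_0<\sigma'/2$.

Thus $z_k=\langle v,X_k\rangle$ decreases strictly from $z_0$ to $z_T=-z_0$. Let $\Delta>0$ be the smaller of its first and last decrements. Then $|z_k|\le z_0-\Delta$ for $0<k<T$. In case 1, $\Delta>\sigma'\|v\|_*^2/2$.

**Step 4: the objective.** Take even convex $C^1$ functions $\phi_1,\phi_2$ whose derivatives on $[0,\infty)$ equal zero, then increase linearly, then equal one. For $\phi_2$ the increase occurs on $[1/3,1/2]$. For $\phi_1$ it occurs on a closed interval inside $(z_0-\Delta,z_0)$, of length $\sigma'\|v\|_*^2/2$ in case 1. Set
$$f_0(x)=\phi_1(\langle v,x\rangle)+\tfrac1n\phi_2(\langle a_n,x\rangle).$$
By Steps 2 and 3, the points $X_0,\dots,X_{2T-1}$ are distinct, and $\nabla f_0=G_k$ near $X_k$. In case 1, the smoothness constant is at most $2/\sigma'+O(1/n)<\Lambda_0$. Now fix a sufficiently large $n$.

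**Step 5: strong convexity and damping.** Let $\tilde X$ be the response to $G_k+\varepsilon X_k$ with parameters $(\beta,\gamma)$. Since $J$ is continuous at every $m_k$ and $G_k$, we have $\tilde X\to X$ as $(\varepsilon,\beta,\gamma)\to(0,1,\gamma_0)$.

Fix smooth cutoffs $\chi_k$ with disjoint compact supports, equal to one near $X_k$, and put
$$Q(x)=\tfrac12|x|^2+\sum_{k=0}^{2T-1}\chi_k(x)\langle X_k-\tilde X_k,x-X_k\rangle.$$
When $\tilde X$ is close to $X$, we have $\frac12I\preceq\nabla^2Q\preceq\frac32I$, $\nabla Q(\tilde X_k)=X_k$ and $\nabla f_0(\tilde X_k)=G_k$. Hence $\tilde X$ is a cycle on $f_0+\varepsilon Q$. Fixing a small $\varepsilon>0$ gives constants $\mu_1,\Lambda_1$ that work for all nearby $(\beta,\gamma)$. ∎

### A.4 Proof of Theorem 2

**Lemma 4 (Constraints from quadratics).** For each norm and all sufficiently large $\kappa$, every tuning of (2) with $N<\infty$ satisfies
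$$\Lambda(1+\gamma)\le8,\qquad\Lambda\ge\frac\kappa{2N^2},\qquad\frac1N-\frac{16}\kappa\le\alpha\le\frac{4N\Lambda}\kappa.\tag{13}$$

*Proof.* Choose $\|e\|_*=1$, $u=J(e)$, and $C$ with $\|x\|\le C|x|$. For large $\kappa$ and $2\mu\le h\le L/2$, the quadratic
$$\tfrac h2\langle e,x\rangle^2+\mu C^2|x-\langle e,x\rangle u|^2$$
belongs to $\mathcal F_{\mu,L}$. The subspace $\theta\in\mathbb Ru$, $m\in\mathbb Re$ is invariant, and (2) is linear on it. With $H=\alpha\eta h$, its characteristic polynomial is
$$z^2-\bigl(1+\beta-(1+\gamma)H\bigr)z+\beta-\gamma H.$$
Its roots satisfy $|z_i|\le1-1/N$. Positivity at $z=-1$ for $H=\Lambda/2$ gives the first bound. For $H=2\Lambda/\kappa$, the others follow from
$$H=(1-z_1)(1-z_2)\ge N^{-2},\qquad\alpha+\gamma H=1-z_1z_2\ge N^{-1},$$
$$\frac{\alpha+(1+\gamma)H}H=\frac1{1-z_1}+\frac1{1-z_2}\le2N.\qquad∎$$

The upper bound in Theorem 2 was proved in Appendix A.1. For the lower bound, suppose that some tunings achieve $N\le D\sqrt\kappa$ along a sequence $\kappa\to\infty$. By (13), $\Lambda\in[1/(2D^2),8]$, $\gamma\le16D^2$ and $\alpha\to0$. Pass to a subsequence on which $(\Lambda,\gamma)\to(\Lambda_0,\gamma_0)$.

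If $\Lambda_0\sigma>2$, Lemma 3 eventually gives a cycle in $\mathcal F_{\mu_1,\Lambda_1}\subseteq\mathcal F_{\Lambda/\kappa,\Lambda}$, contradicting $N<\infty$. Thus $\Lambda_0\sigma\le2$. By Lemma 2,
$$D^2\ge\max\Bigl\{\frac1{16},\frac\sigma4\Bigr\}\ge\max\Bigl\{\frac1{16},\frac{s-1}{32}\Bigr\}\ge\frac s{48}.$$
In particular, no finite $D$ is possible when $s=\infty$. ∎

### A.5 Proof of Theorem 3

**Lemma 5 (Quantitative planar cycle).** There is an absolute $c_1>0$ with the following property. Put $\Gamma=1+\gamma$ and $T_0=\Gamma^{3/2}\Lambda^{-1/2}$. Suppose that $\varepsilon>0$ and
$$\Lambda\Gamma\le8,\qquad\alpha T_0^2\le c_1\Gamma,\qquad\varepsilon T_0^3\le c_1,\qquad\varepsilon T_0\le c_1\alpha.$$
Then (5) with $\iota=0$ has a cycle in $\ell_\infty^2$ on $f_0+\frac\varepsilon2|x|^2$, for some convex $\Lambda/2$-smooth $f_0$.

*Proof.* Let $\xi>0$ be a sufficiently small absolute constant. All $O(\cdot)$ constants below are absolute and independent of $\xi$. Set
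$$\tau=\lceil(\Lambda\Gamma)^{-1/2}\rceil,\qquad\delta=\frac{\xi^2}{\Gamma\tau},\qquad\gamma_0=\gamma+\xi\in[\xi\Gamma,\Gamma].$$
We will choose an integer $T\in[20\Gamma/\delta,20\Gamma/\delta+2]$ and a number $\vartheta\in[\gamma_0/T,3\gamma_0/T]$. Since $T\le100\xi^{-2}T_0$, a small enough $c_1$ ensures
$$\alpha T^2\le\xi^2\Gamma,\qquad\varepsilon T^3\le\xi^2,\qquad\varepsilon T\le\xi^2\alpha.\tag{14}$$
We also have
$$\tau/T\le\xi^2,\qquad\alpha T\le\xi^2\delta/20,\qquad\vartheta\le3\delta/20,\qquad\delta/\tau\le\xi^2\Lambda.$$

Put $a=(1,\vartheta)$ and $c_k=\min\{k/\tau,1\}$. Define antiperiodic forces by
$$G_k=-\frac2Tc_k\,a+\delta\Bigl(1-\frac{|k|}\tau\Bigr)_+(0,1),\qquad-\tau<k\le T-\tau.$$
Let $(m_k,X_k)$ be their response with parameters $(\beta,\gamma_0)$. Call the indices $\tau\le k\le T-\tau$ *soft*.

**Step 1: the momentum.** For $\beta=1$, the momentum response is $\bar m_k=A_ka+B_k(0,1)$. The two coefficients in $G_k$ are respectively odd and even in $k$, so
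$$A_{-1-k}=A_k=-A_{T-1-k},\qquad-B_{-1-k}=B_k=B_{T-1-k}.$$
Summing the forces gives:

- $A_k=(T-1-2k)/T$ for $\tau-1\le k\le T-\tau$;
- $1-2\tau/T\le A_k\le1$ for $-\tau\le k<\tau$;
- $\delta/2\le B_k\le\tau\delta/2$ for $0\le k<T$.

The difference $m-\bar m$ is the momentum response to $-\alpha\bar m_{k-1}$. By (11),
$$\|m_k-\bar m_k\|_1\le2\alpha T,\qquad\text{and hence}\qquad\delta/3\le m_k^{(2)}\le\xi^2\quad(0\le k<T).\tag{15}$$

**Step 2: margins for all signs.** The sequence $y_k=Tm_k^{(1)}/2+1/\alpha$ does not depend on $\vartheta$. It satisfies
$$y_k=\beta y_{k-1}+1-c_k\quad(-\tau<k\le T-\tau),\qquad y_{-\tau}+y_{T-\tau}=2/\alpha.$$
Solving gives $y_k=E\beta^k/(1+\beta^T)$ for soft $k$, where
$$E=\frac{2\beta^\tau}\alpha+\sum_{|i|<\tau}\beta^{-i}(1-c_i)>0$$
does not depend on $T$. Thus, for soft $k$,
$$m_k^{(1)}=\frac2{\alpha T}\bigl(\beta^{k-k_*}-1\bigr),\qquad\beta^{k_*}=\frac{1+\beta^T}{\alpha E}.$$

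As a function of real $T$ in its range, $k_*$ has derivative $\beta^T/(1+\beta^T)\in[2/5,1/2]$. For one of two consecutive integers $T$, the distance from $k_*$ to $\mathbb Z$ is therefore at least $1/5$. Fix this $T$. Since $1-\beta^{1/5}\ge\alpha/5$, every coordinate of every $m_k$ has magnitude at least $2/(5T)$.

Next consider $\Delta m_k=G_k-\alpha m_{k-1}$, whose norm is always $O(\delta)$.

- For soft $k$, its coordinates are at most $-1/T$ and $-2\vartheta/T$, and $\|\Delta m_k\|_1=\frac2T(1+O(\xi^2))$.
- For $|k|<\tau$, its second coordinate is at least $\delta/(2\tau)$. Its first has magnitude at least $1/(\tau T)$ if $k\ne0$, and at least $\alpha/2$ if $k=0$.

So every coordinate of every $\Delta m_k$ has magnitude at least $\min\{\alpha/2,\xi/T^2\}$.

**Step 3: centering.** By Step 2, $S(\vartheta)=\sum_{k=0}^{T-1}\langle a,U_k\rangle$ is continuous in $\vartheta$. The symmetries in Step 1 give
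$$\begin{aligned}\sum_{k=0}^{T-1}\langle a,J(\bar m_k)\rangle&=\sum_{k=0}^{T-1}(|A_k|+B_k+\vartheta A_k)(\operatorname{sign}A_k+\vartheta)\\&=\vartheta\sum_{k=0}^{T-1}(2|A_k|+B_k)=\vartheta T+O(\xi^2\Gamma).\end{aligned}$$
Replacing $\bar m$ by $m$ changes the norms by $O(\alpha T^2)$ in total. The first sign can change only at the $O(1+\alpha T^2)$ indices with $|A_k|\le2\alpha T$, where the norms are $O(\xi^2)$. The replacement therefore changes the sum by $O(\xi^2\Gamma)$.

The corrections contribute $\gamma_0(-2+O(\xi^2))$ over the soft indices and $O(\Gamma\tau\delta)=O(\xi^2)$ over the others. Hence
$$S(\vartheta)=\vartheta T-2\gamma_0+O(\xi^2\Gamma).$$
Since $\gamma_0\ge\xi\Gamma$, this changes sign on $[\gamma_0/T,3\gamma_0/T]$. Fix a zero $\vartheta$.

**Step 4: the objective.** Put $h_k=-\langle a,X_k\rangle$ and $z_k=X_k^{(2)}$. By (11) and Step 3, $h_0=0$. For $-\tau\le k<\tau$,
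$$U_k=\|m_k\|_1(1,\pm1)+O(\Gamma\delta),$$
with the plus sign exactly when $k\ge0$. In this range $\|m_k\|_1=1+O(\xi^2)$ and $\|m_{-1-k}\|_1=\|m_k\|_1+O(\delta)$. Since $\Gamma\tau\delta=\xi^2$, we obtain
$$h_{j+1}-h_j=1+O(\xi^2),\qquad z_j-z_{j+1}=1+O(\xi^2)\qquad(0\le j<\tau),$$
$$h_{-j}=-h_j+O(\xi^2),\qquad z_{-j}=z_j+O(\xi^2)\qquad(0\le j\le\tau).$$

For soft $k$,
$$U_k=\|m_k\|_1(\operatorname{sign}m_k^{(1)},1)-\gamma_0\|\Delta m_k\|_1(1,1),$$
where $\gamma_0\|\Delta m_k\|_1\le\delta/9$ and $\|m_k\|_1\ge\delta/3$. Also $m_k^{(1)}$ is decreasing. So over the soft indices $z_k$ decreases, while $h_k$ first increases and then decreases. Using $X_{T-\tau}=-X_{-\tau}$, we get
$$h_k\ge h_\tau-O(\xi^2),\qquad|z_k|\le z_\tau+O(\xi^2)\qquad(k\text{ soft}).$$
In particular, $z_\tau+1/4>0$.

Define even convex functions by their derivatives on $[0,\infty)$:

- $\phi_1'=0$ on $[0,z_\tau+1/4]$, and $\phi_1'=\delta(1-j/\tau)$ within distance $1/4$ of $z_j$, for $0\le j<\tau$;
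- $\phi_2'=2j/(\tau T)$ within distance $1/4$ of $h_j$, for $0\le j\le\tau$.

Interpolate linearly in the gaps and keep the derivatives constant beyond the last interval. The gaps have length at least $1/3$, so $\phi_1''\le3\delta/\tau$ and $\phi_2''\le6/(\tau T)\le\delta/\tau$. The function
$$f_0(x)=\phi_1(x^{(2)})+\phi_2(\langle a,x\rangle)$$
therefore has smoothness constant at most $5\xi^2\Lambda\le\Lambda/2$. It satisfies $\nabla f_0(x)=G_k$ whenever $\|x-X_k\|_\infty\le1/10$.

**Step 5: strong convexity.** Let $\mathcal B$ be the set of antiperiodic sequences $Z$ with $\max_k\|Z_k-X_k\|_\infty\le1/10$. Map $Z$ to the position response to $G_k+\varepsilon Z_k$ with the original parameters $(\beta,\gamma)$.

Since $\|X_k\|_\infty=O(T)$, the extra forces change $m_k$ by $O(\varepsilon T^2)$ and $\Delta m_k$ by $O(\varepsilon T)$. By (14) and Step 2, no sign changes, so the map is continuous. Because $\sum_{k=0}^{T-1}\|\Delta m_k\|_1=O(1)$, the positions change by at most
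$$O\bigl(\varepsilon T^3+\Gamma\varepsilon T^2+|\gamma_0-\gamma|\bigr)=O(\xi).$$
Thus the map sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, which is the required cycle. ∎

**Completion of the proof.** We may assume $N<\infty$. By (13), $N\ge\sqrt{\kappa\Gamma}/4$. This proves the lower bound when $\Gamma\ge\kappa^{1/5}$.

Suppose that $\Gamma\le\kappa^{1/5}$ and $N\le c\kappa/\Gamma^2$, with $c\le1/32$. Put $\varepsilon=\Lambda/\kappa$. Then (13) gives $\alpha\ge1/(2N)$ and
$$\alpha T_0^2\le\frac{4N\Gamma^3}\kappa\le4c\Gamma,\qquad\varepsilon T_0^3\le\frac{\sqrt2\,N\Gamma^{9/2}}{\kappa^{3/2}}\le\sqrt2\,c,\qquad\varepsilon T_0\le\frac{3\Gamma}\kappa\le6c\alpha.$$
For $c\le c_1/6$, Lemma 5 gives a planar cycle.

Embed it in the first two coordinates, or in the first two diagonal entries of a matrix. Let $f_0$ depend on those entries, and use $\frac\varepsilon2|x|^2$ on the whole space. The selection $J$ preserves the embedded plane. For $\kappa$ at least twice the dimension, the objective belongs to $\mathcal F_{\Lambda/\kappa,\Lambda}$. This contradicts $N<\infty$ and proves the lower bound.

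Under the Nesterov coupling, $\gamma=\beta<1$, so $N\ge c\kappa/4$. Conversely, $\beta=0$ and $\eta=\ell=1/L$ give steepest descent after the first iteration. Each further step multiplies the objective gap by at most $1-1/\kappa$, so $N\le2\kappa$. ∎

### A.6 Proofs of Theorems 4 and 5

For exact AIM, it suffices to prove $g_{k+1}-g_k\to0$. Indeed, strong convexity then gives $d_k\to0$, and $w_k=\beta w_{k-1}+g_{k+1}-g_k$ gives $w_k\to0$. By (1),
$$\eta\|m_k\|_*\le\|d_k\|+\ell\|w_k\|_*\to0.$$
Thus $g_{k+1}=m_k+w_k\to0$, and $\theta_k\to\theta_*$.

**Proof of Theorem 4: sufficiency.** Suppose $\eta\le\ell$, and put $t_k=\eta\|m_k\|_*-\ell\|w_k\|_*$. By (1),
$$\langle m_k,d_k\rangle\le-\|m_k\|_*t_k,\qquad\langle w_k,d_k\rangle\le\|w_k\|_*t_k.$$
By (8) and (9), the nonnegative quantity $\eta(\mathcal L(\theta_k)-\mathcal L_*)+(\ell-\eta)F_k$ has increment at most
$$\eta\langle m_k,d_k\rangle+\ell D_k\le-t_k^2-\tfrac\ell{2L}\|g_{k+1}-g_k\|_*^2.$$
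Summing over $k$ proves convergence.

**Proof of Theorem 4: necessity.** Suppose $\eta>\ell$, so that $\gamma=\ell/(\alpha\eta)<1/\alpha$. Choose a noninteger $W$ with $\max\{1,2\gamma\}<W<2/\alpha$. Put
$$d=\lceil W\rceil,\qquad\omega=W-d+1\in(0,1),\qquad\nu=W-2\gamma>0.$$

Take $1=b_0>b_1>\dots>b_{d-1}>0$ with sum $W$, extend by $b_{j+d}=-b_j$, and let $m_k^{(i)}=b_{k-i}$ for $0\le i<d$. Then
$$\|m_k\|_1=W,\qquad\|\Delta m_{k+1}\|_1=2,\qquad\operatorname{sign}\Delta m_{k+1}=-\operatorname{sign}m_k.$$
Thus $U_k=\nu\operatorname{sign}m_k$ in (5). The positions are $X_k^{(i)}=x_{k-i}$, where $x$ is $2d$-periodic and $x_j=\nu(d/2-|j|)$ for $|j|\le d$. The forces are $G_k=\Delta m_k+\alpha m_{k-1}$.

We claim that the profile $b$ can be chosen so that
$$\langle G_k,X_k-X_{k+t}\rangle>0\qquad(-d<t\le d,\ t\ne0).\tag{16}$$
The left side is independent of $k$, and it is continuous in $b$ because $X$ does not depend on $b$. It therefore suffices to check the limiting profile $(1,\dots,1,\omega)$. For this profile,
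$$\langle\Delta m_0,X_0-X_t\rangle=\nu\bigl[(1+\omega)|t|+(1-\omega)(|t-1|-1)\bigr].$$

For $t<0$, this equals $2\nu|t|$, while $\alpha\langle m_{-1},X_0-X_t\rangle\ge-\alpha W\nu|t|$.

For $t\ge1$, it equals $2\nu(t-1+\omega)$. Since $\langle m_{-1},X_0-X_1\rangle=\nu(d-1-\omega)>0$, the other term is at least $-\alpha W\nu(t-1)$. In both cases $\alpha W<2$ gives (16).

For small $\varepsilon>0$, (16) also holds with $G_k-\varepsilon X_k$ in place of $G_k$. The convex function
$$x\mapsto\max_k\langle G_k-\varepsilon X_k,x-X_k\rangle$$
then agrees with its $k$-th affine piece near $X_k$. Mollify it on a small scale and add $\frac\varepsilon2|x|^2$. The result is smooth and strongly convex and has gradient $G_k$ at $X_k$, so it carries the cycle. The same construction on diagonal matrices proves the spectral case. ∎

**Proof of Theorem 5.** Note that $\lambda=\alpha\eta/\ell$. If $\lambda s\le2$, then (1) and (8)–(10) give
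$$F_{k+1}+P_{k+1}\le F_k+P_k-\ell\Bigl(1-\frac{\lambda s}2\Bigr)\|w_k\|_*^2-\frac1{2L}\|g_{k+1}-g_k\|_*^2.$$
Summing over $k$ proves convergence.

If $\lambda\sigma>2$, apply the second case of Lemma 3 with $\gamma_0=1/\lambda$. The parameter subproblem is strongly convex, so the resulting solution of its optimality condition is its unique minimizer. The statements for $\ell_p$ and Schatten-$p$ norms follow from Lemma 2. ∎
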